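# Differentially Private ANOVA Under Continual Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two sums of squares behind a one-way analysis of variance (ANOVA) can be released privately with constant error, however many groups there are. We ask what it costs to publish them again after every new row. For $n$ rows in $k$ groups, under $(\epsilon,\delta)$-differential privacy with fixed $\epsilon$ and small fixed $\delta$, we show that the optimal maximum error is

$$\Theta\big(\log^{3/2}n+\sqrt{\log n}\,\log^{3/2}k\big).$$

A running ANOVA therefore costs no more than a single running count while $\log k=O(\log^{2/3}n)$, and costs more beyond that point. Under pure differential privacy we obtain polylogarithmic error for every $k$. We also replace the square in the between-group sum by a $q$th power, $q\ge1$, and show that polylogarithmic error for every $k$ is possible under $(\epsilon,\delta)$-privacy exactly when $q\ge 3/2$. In particular, the absolute-value statistic preferred for a single private test requires polynomial error.

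**Index Terms:** differential privacy, continual observation, lower bounds, ANOVA

## I. Introduction

Sensitive data usually arrives over time, and those who study it want to see results as it accumulates. Differential privacy [1] allows this, provided that the whole sequence of published results protects each individual. The difficulty is that an early row affects every later result.

Campbell, Bray, Ritz and Groce [2] gave the first differentially private ANOVA. They showed that the between-group and within-group sums of squares, SSA and SSE, have constant sensitivity even when group sizes are private. Swanberg et al. [3] gained power by replacing squares with absolute values, and Couch et al. [4] gained more by using ranks. Each of these tests looks at the database once.

Repeated release is best understood for counting. The binary tree mechanism [5], [6] publishes $n$ running counts with maximum error $O(\log^{3/2}n)$ under approximate privacy and $O(\log^2 n)$ under pure privacy. Both rates were recently proved optimal [7], [8]. Constant sensitivity does not guarantee such rates. Jain et al. [9] show that periodic recomputation gives error $\tilde O(n^{1/3})$ under approximate privacy, and that some statistics of constant sensitivity allow essentially nothing better. For ANOVA one could instead keep counters for every group, but the resulting error bound grows polynomially in $k$.

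In this paper we determine the optimal error for running values of SSA and SSE, a question that to our knowledge has not been studied. For all $2\le k\le n$ and $n^{-2}\le\delta\le1/2$, our algorithm has error

$$O\left(\frac{\sqrt{\log(1/\delta)}}{\epsilon}\Big(\log^{3/2}n+\sqrt{\log n}\,\log^{3/2}k\Big)\right).\tag{1}$$

It starts from the observation behind the proofs in [2], that one row moves the mean of a group of size $m$ by about $1/m$. We feed the increments of SSE to a tree, as has been done for graph statistics and distinct counts [10]–[12]. The dependence on $k$ comes from dividing time privately into epochs during which no large group's mean moves much. This adapts the partitioning method of Dwork et al. [13].

Our second contribution is a lower bound for arbitrary algorithms. It matches (1) for every $k$ when $\epsilon$ and a small $\delta$ are fixed. It also matches the dependence on $\epsilon$ and $\delta$ when $\epsilon\ge n^{-1/8}$ and $1/k\le\delta\le c\epsilon^2$, for an absolute constant $c$. A group's mean can swing by a constant each time the group triples in size. One ANOVA can therefore encode about $\log n$ counting problems on the same rows, each in a different order. We extend the counting lower bounds of [7], [8] to show that the costs of these problems accumulate.

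Finally, we show that the choice between squares and absolute values changes under repeated release. The between-group statistic of [3] requires error $\Omega(\min\{\sqrt k,n^{1/4}\})$. Among all exponents $q\ge1$, the boundary between polynomial and polylogarithmic error lies at $q=3/2$.

## II. Background

We first collect the tools we need from differential privacy and then fix notation for ANOVA. Throughout, $0<\epsilon\le1$, logarithms are natural unless a base is shown, and $n$ exceeds an absolute constant.

### A. Differential Privacy

A database $D$ is a sequence of $n$ rows, and $D_t$ consists of its first $t$ rows. Two databases are *neighbors* if they differ in one position.

**Definition 1 (Differential Privacy).** An algorithm $A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[A(D)\in S]\le e^\epsilon\Pr[A(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. The case $\delta=0$ is called *pure*.

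The same inequality then holds for the expectation of any $[0,1]$-valued function of the output. The next two theorems are standard [1], [14].

**Theorem 1 (Basic properties).** Post-processing preserves privacy. Under composition, the values of $\epsilon$ add and the values of $\delta$ add. For databases differing in $\ell$ rows, Definition 1 holds with parameters $\ell\epsilon$ and $\delta\sum_{j=0}^{\ell-1}e^{j\epsilon}$.

The $\ell_p$ *sensitivity* of a vector-valued function is its largest change in $\ell_p$ norm between neighbors.

**Theorem 2 (Laplace and Gaussian mechanisms).** Adding independent $\mathrm{Lap}(s/\epsilon)$ noise to each coordinate of a function of $\ell_1$ sensitivity $s$ is $(\epsilon,0)$-private. For $\epsilon<1$, adding independent Gaussian noise of standard deviation $s\sqrt{2\log(2/\delta)}/\epsilon$ to a function of $\ell_2$ sensitivity $s$ is $(\epsilon,\delta)$-private.

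**Definition 2 (Continual release).** A continual algorithm for a statistic $f$ knows $n$ and reads a fixed database one row at a time. It outputs $\hat f_t$ after row $t$, and privacy is required of the whole output sequence. Its *error* is
$$\sup_D\ \mathbb E\max_{t\le n}|\hat f_t-f(D_t)|.$$

The *tree mechanism* with $N\ge2$ leaves receives up to $N$ numbers. It adds independent noise to their sum over each completed dyadic interval, or *node*. The nodes form $h_N=\lceil\log_2N\rceil+1$ levels, each consisting of disjoint intervals. A prefix sum is estimated by adding at most one node from each level.

**Theorem 3 (Tree mechanism [5], [6], [9]).** With Gaussian noise of standard deviation $\sigma$, each prefix error is a centered Gaussian of variance at most $h_N\sigma^2$. With this noise or with $\mathrm{Lap}(\sigma)$ noise, the expected maximum error is $O(\sigma\log N)$.

We also use the fact that the largest absolute value among $N$ centered Gaussians of variance at most $v$ has expectation at most $\sqrt{2v\log 2N}$.

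### B. ANOVA Testing

We use the data model of [2]. Row $t$ has a label $g_t\in\{1,\dots,k\}$ and a value $y_t\in[0,1]$. Both are private, while $k$ is public and $2\le k\le n$. Let $n_i$ and $\bar y_i$ be the size and mean of group $i$, and let $\bar y$ be the grand mean. Omitting empty groups, put

$$\mathrm{SSA}=\sum_i n_i(\bar y_i-\bar y)^2,\qquad \mathrm{SSE}=\sum_t(y_t-\bar y_{g_t})^2.$$

After $t>k$ rows, the test statistic is

$$F(D_t)=\frac{\mathrm{SSA}(D_t)/(k-1)}{\mathrm{SSE}(D_t)/(t-k)}.$$

The total $\mathrm{SSA}+\mathrm{SSE}$ equals the SSE of the database with all labels merged. Two runs of an algorithm for SSE, each with half the privacy budget, therefore give both sums. For this reason we state our algorithms for SSE alone.

## III. Our Algorithm

We begin by bounding the effect of one row on the increments of SSE. Let $m_t$ be the number of rows of $D_t$ with label $g_t$. Given a position $\tau$, let $D^\circ$ be $D$ with row $\tau$ replaced by a blank that belongs to no group. Neighbors that differ at $\tau$ have the same $D^\circ$, so doubling a bound for the pair $D,D^\circ$ gives a sensitivity bound.

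**Theorem 4.** Let $a_t=\mathrm{SSE}(D_t)-\mathrm{SSE}(D_{t-1})$, and define $a_t^\circ$ likewise from $D^\circ$.

1. Every $a_t$ lies in $[0,1]$, and $a_\tau^\circ=0$.
2. If $t>\tau$ and $g_t=g_\tau$, then $|a_t-a_t^\circ|\le3/m_t$. For all other $t\ne\tau$, $a_t=a_t^\circ$. Hence $\|a-a^\circ\|_1\le1+3\log n$.
3. For any family of disjoint intervals $I$,
$$\sum_I\Big(\sum_{t\in I}(a_t-a_t^\circ)\Big)^2\le1+3\log n.$$

*Proof.* Write $m=m_t$. If $m=1$ then $a_t=0$. Otherwise Welford's formula [15] gives $a_t=(1-1/m)(y_t-\mu)^2$, where $\mu$ is the mean of the $m-1$ earlier values in the group. This proves part 1, and shows that row $\tau$ affects only increments of its own group from time $\tau$ on.

Let $t>\tau$ be in that group. If $m=2$, then $a_t\le1/2$ and $a_t^\circ=0$. If $m\ge3$, blanking row $\tau$ moves $\mu$ by at most $1/(m-1)$ and changes the coefficient to $1-1/(m-1)$. Thus
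$$|a_t-a_t^\circ|\le\Big(1-\frac1m\Big)\frac2{m-1}+\frac1{m(m-1)}\le\frac3m.$$
Each value of $m$ occurs at most once, which gives part 2.

SSE does not depend on the order of the rows. Inserting row $\tau$ last shows that $\mathrm{SSE}(D_t)-\mathrm{SSE}(D_t^\circ)\in[0,1]$ for every $t$. Each inner sum in part 3 therefore has absolute value at most 1, and part 3 follows from part 2. ∎

This already gives polylogarithmic error under the pure definition used in [2].

**Theorem 5.** For every $k$, SSE has an $(\epsilon,0)$-private continual algorithm with error $O(\log^3n/\epsilon)$.

*Proof.* Feed the $a_t$ to a tree. By Theorem 4, the node sums have $\ell_1$ sensitivity at most $2h_n(1+3\log n)$. Apply Theorems 2 and 3. ∎

With Gaussian noise, the same tree has error of order $\log^2n$ for fixed privacy parameters. To reach (1) we use two kinds of tree. An *outer* tree receives one total per epoch. It pays for the factor $1+3\log n$ in Theorem 4, but it has only about $k\log^2n$ leaves. An *inner* tree tracks the current epoch. It may be deep, but it avoids that factor because large groups change little within an epoch. Rows that join small groups are left out until the epoch ends.

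The parameters are

$$b=\frac{24}{\epsilon},\qquad \Lambda=b\log\frac{4n^2}{\delta},\qquad m^*=\Lambda\log n,\qquad J=\lceil2k\log^2n\rceil,$$

$$\kappa=\frac{4\sqrt{2\log(8/\delta)}}{\epsilon},\qquad \sigma_{\rm out}=2\kappa\sqrt{h_J(1+3\log n)},\qquad \sigma_{\rm in}=20\kappa\sqrt{h_n}.$$

The *weight* of row $t$ is $\rho_t=\min\{1,m^*/m_t\}$.

> **Algorithm 1: Continual differentially private SSE**
>
> **Input:** the rows of $D$ in order, $\epsilon$, $\delta$
>
> Start an outer Gaussian tree with $J$ leaves and standard deviation $\sigma_{\rm out}$. For $t=1,\dots,n$:
>
> 1. If no epoch is open, open one. Set $U=0$, draw $\zeta\sim\mathrm{Lap}(b)$, and start a new inner Gaussian tree with $n$ leaves and standard deviation $\sigma_{\rm in}$.
> 2. Add $\rho_t$ to $U$. Feed $a_t\mathbf 1\{m_t>m^*\}$ to the inner tree.
> 3. Draw $\nu_t\sim\mathrm{Lap}(b)$. If $U+\nu_t>3\Lambda+\zeta$, close the epoch and feed the sum of all its increments $a_s$ to the outer tree.
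> 4. **Output** the outer estimate, plus the inner estimate if the epoch is still open, clipped to $[0,n]$.
>
> If more than $J$ epochs close, output 0 from then on.

Call the set of closing times the *schedule*. Let $\mathcal G$ be the event that all Laplace draws have absolute value at most $\Lambda$. There are at most $2n$ draws, so $\mathcal G$ fails with probability at most $\delta/(2n)$. On $\mathcal G$, an epoch can close only if $U>\Lambda$ and can stay open only if $U\le5\Lambda$. In particular, every epoch then has total weight at most $5\Lambda+1$. We call a schedule with this last property *light* for $D$.

**Theorem 6.** Algorithm 1 is $(\epsilon,\delta)$-differentially private.

*Proof.* Let $D,D'$ be neighbors that differ at $\tau$.

*The schedule.* Blanking row $\tau$ removes a weight of at most 1. It also lowers $m_t$ by one for the later rows of its group, and the resulting changes in weight telescope to at most 1. The weight sequences of $D$ and $D'$ thus differ by at most 4 in $\ell_1$ norm.

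The probability of a given schedule is a product over its epochs. Consider an epoch on which the two weight sequences differ by $\Delta$ in $\ell_1$ norm, and take noise values that produce this epoch under $D$. Increase $\zeta$ by $\Delta$ and, if the epoch closes, increase its last $\nu_t$ by $2\Delta$. The new values produce the same epoch under $D'$, and their density differs by a factor of at most $e^{3\Delta/b}$. Multiplying over epochs gives at most $e^{12/b}=e^{\epsilon/2}$.

*The outer tree.* Fix a schedule. The nodes at each level correspond to disjoint intervals of rows. By Theorem 4, the node sums have $\ell_2$ sensitivity at most $2\sqrt{h_J(1+3\log n)}$.

*The inner trees.* Fix a schedule that is light for $D$. Every epoch then has weight at most $5\Lambda+5\le6\Lambda$ under both $D$ and $D'$.

Compare the inputs to the inner trees under $D$ and $D^\circ$. There are at most two exceptional rows: row $\tau$, and a later row of its group with $m_t-1\le m^*<m_t$. Each of their inputs changes by at most 1. Any other input that changes has $m_t>m^*$ and changes by at most $3/m_t=3\rho_t/m^*$. In absolute value, these other changes sum to at most $18\Lambda/m^*=18/\log n$ in each epoch, and to at most $3\log n$ overall.

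Now take the nodes at one level, across all inner trees. They are disjoint, and each lies inside one epoch. Their sums therefore change in $\ell_2$ norm by at most
$$2+\sqrt{\frac{18}{\log n}\cdot3\log n}<10.$$
The same holds for $D'$ and $D^\circ$. So the vectors of all inner node sums under $D$ and $D'$ are within $20\sqrt{h_n}$ of each other.

*Combining.* Given a schedule $\pi$ that is light for $D$, Theorem 2 shows that the outer and inner noisy sums each satisfy the $(\epsilon/4,\delta/4)$ inequality for this pair of databases. Therefore
$$\Pr_D[S]\le\frac\delta2+\sum_{\pi\text{ light}}\Pr_D[\pi]\Big(e^{\epsilon/2}\Pr_{D'}[S\mid\pi]+\frac\delta2\Big)\le e^\epsilon\Pr_{D'}[S]+\delta.\qquad∎$$

**Theorem 7.** For $n^{-2}\le\delta\le1/2$, the error of Algorithm 1 is bounded by (1).

*Proof.* The failure of $\mathcal G$ contributes at most $n\cdot\delta/(2n)<1$. The total weight of all rows is at most $km^*(1+\log n)\le J\Lambda$, so on $\mathcal G$ at most $J$ epochs close. There are then three sources of error.

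- The rows left out of the open epoch have weight 1 and increment at most 1. They contribute at most $6\Lambda=O(\log n/\epsilon)$.
- The outer tree contributes $O(\sigma_{\rm out}\log J)=O(\kappa\sqrt{\log n}\,\log^{3/2}J)$.
- Given the schedule, the inner errors are at most $n$ centered Gaussians of variance at most $h_n\sigma_{\rm in}^2$. They contribute $O(\kappa\log^{3/2}n)$.

Finally, $\log J=O(\log k+\log\log n)$, and the $\log\log n$ part is absorbed by the inner error. ∎

### A. Computing $p$-values

Suppose both sums are released with error at most $\alpha$. Fix $\beta\in(0,1)$ and put $r=2\alpha/\beta$. By Markov's inequality, with probability at least $1-\beta$ both estimates stay within $r$ of the truth at all times. On that event,
$$F_t^-=\frac{\max\{\widehat{\mathrm{SSA}}_t-r,0\}/(k-1)}{(\widehat{\mathrm{SSE}}_t+r)/(t-k)}\le F(D_t)\quad\text{for all }t>k,$$
where $\widehat{\mathrm{SSE}}_t$ is clipped to be nonnegative.

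Take any non-private sequential $p$-value $p_t$ that is a nonincreasing function of the $F$ statistics seen so far and satisfies $\Pr[\min_tp_t\le x]\le x$ under the null hypothesis. Evaluate it at the $F_t^-$ and add $\beta$. By a union bound, the result satisfies the same inequality, and it is private by post-processing. The analyst can therefore check it after every row and stop at any time.

## IV. Results

We now show that Algorithm 1 is optimal, and then turn to other exponents. The lower bounds below hold even if the labels are public and the algorithm sees the whole database in advance.

We first consider running counts taken in several orders. Let $M=5^L$, let $1\le w\le M$, and let $\mathcal P=\{0,\dots,M-1\}^w$. Call a list $\pi(1),\dots,\pi(K)$ of points of $\mathcal P$ *representative* if every event of the form
$$\Big\{p:\ \sum_{j=1}^w\varphi_j(p_j)>x\Big\}$$
has frequency in the list within $1/M$ of its probability under the uniform distribution on $\mathcal P$.

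For $w=1$ we can list $\mathcal P$ itself. In general these events are halfspaces in the $wM$ indicator coordinates of $p$, so they have VC dimension $d\le wM+1$. By the Vapnik–Chervonenkis theorem [16], a class of dimension $d$ can be approximated to within $\eta$ by a list of length $O(d\eta^{-2}\log(d/\eta))$. For large $M$, a representative list with $K\le M^5$ therefore exists.

For $\theta\in\{0,\dots,M\}^K$, define the counts
$$C_{j,p}(\theta)=\sum_{i:\ \pi_j(i)\le p}\theta_i\qquad(1\le j\le w,\ 0\le p<M).$$

The case $w=1$ of the next theorem is essentially the counting bound of [7], [8]. From those papers we take the idea of comparing extreme errors over subtrees and telescoping along a path. The new part is the factor $\sqrt w$.

**Theorem 8.** Let $L$ be sufficiently large and let the list be representative. Suppose that $A$ is $(1,\delta_0)$-private when one coordinate of $\theta$ changes by one. Suppose also that, for every $\theta$, it estimates all the $C_{j,p}(\theta)$ with expected maximum error at most $\alpha$. If $12\le u\le\min\{\log(1/\delta_0),L/50\}$, then
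$$\alpha=\Omega\big(\sqrt{wu}\,L^{3/2}\big).$$

*Proof.* Put
$$N=wL,\qquad r=1+\frac{80(2\alpha+u)}L,\qquad R=r\sqrt{2Nu}.$$
We construct a score that usually lies in $[-R,R]$, but usually rises by $N/20$ when one coordinate of $\theta$ is raised. Privacy will then force $R$ to be large.

*The score.* Fix $\theta$ and an output $o$. Let $\xi_j(p)=C_{j,p}(\theta)-o_{j,p}$ and $\mathcal E=\max_{j,p}|\xi_j(p)|$. For each $j$, place $0,\dots,M-1$ in order at the leaves of a complete 5-ary tree. For a node $v$ of tree $j$, let $\mu_v$ be the maximum of $\xi_j$ over its leaves. If $v$ has children $v1,\dots,v5$, define the *drops* $d_c=\mu_v-\mu_{vc}\ge0$ and set
$$z_v=2\mu_{v3}-\mu_{v1}-\mu_{v5}=d_1+d_5-2d_3.$$
In particular, $|z_v|\le2\max_cd_c$. Let $[z]$ denote $z$ clipped to $[-r,r]$.

A point $p\in\mathcal P$ determines one root-to-leaf path in each tree, for a total of $N$ steps. A step from $v$ scores $[z_v]$ if it goes to child 2, scores $-[z_v]$ if it goes to child 4, and scores 0 otherwise. Let $T(p)$ be the total score. Call a step *useful* if it goes to child 2 or 4 and $|z_v|\le r-1$.

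Raise $\theta_i$ by one while keeping $o$ fixed. This adds 1 to $\xi_j$ from leaf $\pi_j(i)$ onward. If that leaf is below child 2 of $v$, then $z_v$ rises by exactly 1. If it is below child 4, then $z_v$ falls by exactly 1. So no step of $\pi(i)$ loses score, and each useful step gains 1. Also, $\mathcal E$ changes by at most 1.

*Concentration.* Keep $\theta$ and $o$ fixed and take $p$ uniform. The $N$ choices of child are independent and uniform, so the partial scores form a martingale with increments bounded by $r$. By the Azuma–Hoeffding inequality, each of the events $T>R$ and $T\le-R$ has probability at most $e^{-u}$.

Suppose also that $\mathcal E\le2\alpha+u$. Call a step *steep* if its drop exceeds $(r-1)/2$. The drops along one path sum to at most $2\mathcal E$, so at most $N/20$ of the steps are steep. Every internal node offers a useful step or a steep step, since $|z_v|\le2\max_cd_c$. Each step is thus useful or steep with conditional probability at least $1/5$. By Azuma–Hoeffding, at least $N/10$ steps are useful or steep, except with probability $e^{-N/50}\le e^{-u}$. Outside this exception, at least $N/20$ steps are useful.

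Both $T$ and the number of useful steps have the form $\sum_j\varphi_j(p_j)$. Since $1/M\le e^{-u}$, all three probability bounds hold with $2e^{-u}$ when $p=\pi(i)$ for a uniform index $i$.

*Privacy.* Now choose $\theta$ and $i$ uniformly and independently, and let $o=A(\theta)$. Define
$$\omega=e^{-\max\{\mathcal E-2\alpha,\,0\}},\qquad G(x)=\mathbb E\big[\omega\,\mathbf 1\{T(\pi(i))>x\}\big].$$
By Markov's inequality, $\omega=1$ with probability at least $1/2$. Hence
$$G(-R)\ge\tfrac12-2e^{-u}\ge\tfrac14,\qquad G(R)\le2e^{-u}.$$

To bound $G(x)$, we set aside three events.

- The event $\theta_i=M$ contributes at most $1/M\le e^{-u}$.
- The event $\mathcal E>2\alpha+u$ contributes at most $e^{-u}$, because of $\omega$.
- The event that $\mathcal E\le2\alpha+u$ and fewer than $N/20$ steps are useful contributes at most $2e^{-u}$.

Outside these events, let $\theta^+$ be $\theta$ with coordinate $i$ raised by one. Write $\omega^+$ and $T^+$ for the values computed from $(\theta^+,o)$. Then
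$$\omega\,\mathbf 1\{T>x\}\le e\,\omega^+\mathbf 1\{T^+>x+N/20\}.$$
Privacy lets us replace $o=A(\theta)$ by $A(\theta^+)$ in the expectation of $\omega^+\mathbf 1\{T^+>x+N/20\}$, at the cost of a factor $e$ and an additive $\delta_0\le e^{-u}$. For each $i$, the map $\theta\mapsto\theta^+$ is injective, and $\theta$ is uniform. It follows that
$$G(x)\le e^2G(x+N/20)+7e^{-u}.$$

Apply this $s=\lceil40R/N\rceil$ times, starting from $x=-R$. Since $G$ is nonincreasing, we get $1/4\le9e^{2s-u}$. Therefore
$$\frac{40R}N>s-1\ge\frac{u-\log36}2-1\ge\frac u4,$$
which gives $r\ge\sqrt{Nu}/227$. On the other hand, $r\le3+160\alpha/L$. For large $L$, these two bounds give $\alpha=\Omega(L\sqrt{Nu})$. ∎

We next encode these counts in an ANOVA database.

**Theorem 9.** There is an absolute constant $c>0$ with the following property. Let $n^{-1/8}\le\epsilon\le1$ and $0\le\delta\le c\epsilon^2$, and put $\lambda=\log(1/\delta)$, with $\lambda=\infty$ if $\delta=0$. Every $(\epsilon,\delta)$-private continual algorithm for SSA, or for SSE, has error
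$$\Omega\left(\frac{\log^{3/2}n\,\sqrt{\min\{\lambda,\log n\}}+\sqrt{\log n}\,\log^{3/2}k\,\sqrt{\min\{\lambda,\log k\}}}{\epsilon}\right).$$

*Proof.* Subtract $1/2$ from every value, which changes neither statistic. Let $S_i$ be the sum of group $i$, let $S$ be the sum of all values, and let $V=\sum_iS_i^2/n_i$. After $t$ rows,
$$\mathrm{SSA}=V-S^2/t,\qquad \mathrm{SSE}=\sum_{s\le t}y_s^2-V.$$

Let $\ell=\lfloor1/\epsilon\rfloor$ and $B=\ell M$. We encode $\theta_i$ by a *block* of $B$ rows, of which the first $\ell\theta_i$ have value $1/2$ and the rest have value $-1/2$. The block has sum $s_i=\ell\theta_i-B/2$, so $|s_i|\le B/2$. All other rows will be *known*, meaning independent of $\theta$. In particular, $\sum y_s^2$ is known.

Changing $\theta_i$ by one changes $\ell$ rows. By Theorem 1, our algorithm is then $(1,\delta_0)$-private in $\theta$, where $\delta_0=e\ell\delta\le\sqrt\delta$ for small $c$. We will apply Theorem 8 with $u=\min\{\lambda/2,L/50\}$. This is at least 12 when $c$ is small and $L$ is large. In both constructions below, we pad the end of the database with known rows.

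*The first term.* Let $M$ be the largest power of 5 not exceeding $n^{1/30}$. Take $w=1$, $K=M$ and $m=(MB)^2$. Put $m$ rows of value $1/2$ in group 1 and $m$ rows of value $-1/2$ in group 2. Then append the $M$ blocks to group 1 in order. This uses at most $3\ell^2M^4\le n$ rows.

At the end of any block, suppose the blocks so far contain $a\le MB$ rows with sum $s$. Then $|s|\le a/2$, $S=s$, and
$$V=\frac{(m/2+s)^2}{m+a}+\frac m4=\text{known}+s+\frac{s^2-sa}{m+a}.$$
The last term has absolute value at most $3/4$, and $S^2/t\le1/8$. So both SSA and $-\mathrm{SSE}$ are within 1 of a known quantity plus $\ell C_{1,p}(\theta)$, where $p$ indexes the current block. An algorithm with error $\alpha$ thus estimates the counts with error at most $(\alpha+1)/\ell$. Theorem 8, with $L=\Theta(\log n)$, gives the first term.

*The second term.* We may assume $\log k\ge\log^{2/3}n$, since otherwise the first term dominates. Let $M$ be the largest power of 5 not exceeding $\min\{(k-1)^{1/5},n^{1/30}\}$, and let $w=\lfloor\frac14\log_3n\rfloor$. Then $L=\Theta(\log k)$ and $w\le M$. Take a representative list with $K\le M^5\le k-1$.

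Start each group $i\le K$ with block $i$, and fill it to size $KB^2$ with rows of value 0. We then run $w$ rounds. At the start of round $j$, each group $i\le K$ has size $m=3^{j-1}KB^2$ and sum $s_i$.

For $p=0,\dots,M-1$ in turn, add $m$ rows of value $1/2$ to every group with $\pi_j(i)=p$, and read the algorithm's output. End the round by adding $m$ rows of value $-1/2$ to each of the $K$ groups. Follow every row added during a round with a row of the opposite value in group $K+1$. The total number of rows is at most
$$2K^2B^23^w\le2M^{12}\ell^2n^{1/4}\le2n^{9/10}\le n.$$

At reading $(j,p)$, a group with $\pi_j(i)\le p$ contributes
$$\frac{(m/2+s_i)^2}{2m}=\frac m8+\frac{s_i}2+\frac{s_i^2}{2m}$$
to $V$. Any other group $i\le K$ contributes $s_i^2/m$, and the contribution of group $K+1$ is known. The terms in $s_i^2$ total at most $KB^2/(4m)\le1/4$. Moreover, $|S|=|\sum_is_i|\le KB/2$ and $t\ge K^2B^2$, so $S^2/t\le1/4$.

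Both SSA and $-\mathrm{SSE}$ are therefore within 1 of a known quantity plus $\ell C_{j,p}(\theta)/2$. An algorithm with error $\alpha$ estimates the counts with error at most $2(\alpha+1)/\ell$, and Theorem 8 gives the second term. ∎

Theorems 7 and 9 establish the optimal rates stated in the introduction. For example, when $k\ge n^{\Omega(1)}$ and the privacy parameters are fixed, with $\delta>0$ small, the optimal error is $\Theta(\log^2n)$. For the same $k$, pure privacy requires error $\Omega(\log^{5/2}n/\epsilon)$. In both settings ANOVA is strictly harder than counting.

We last consider the family of between-group statistics studied by Swanberg et al. [3],
$$\mathrm{SA}_q=\sum_in_i|\bar y_i-\bar y|^q.$$
Here $\mathrm{SA}_2=\mathrm{SSA}$, and their experiments favored $q=1$ for a single release. Part 2 of the next theorem uses Hadamard reconstruction [17]. A reconstruction argument also underlies the polynomial lower bound for distinct counts in [11].

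**Theorem 10.** Fix $q\ge1$ and let $0<\delta\le1/10$.

1. If $q\ge3/2$, then for every $k$ the statistic $\mathrm{SA}_q$ has an $(\epsilon,\delta)$-private continual algorithm with error $O_q\big(\log^2n\,\sqrt{\log(1/\delta)}/\epsilon\big)$.
2. If $q<3/2$, then every such algorithm has error $\Omega\big(\min\{k,\sqrt n\}^{3/2-q}\big)$.

*Proof.* For part 1, let $f(x)=|x|^q$. On $[-1,1]$, both $f$ and $f'$ are bounded and Hölder continuous with exponent $1/2$. Constants in this part may depend on $q$.

Count row $\tau$ with multiplicity $z\in(0,1]$ in all sizes and means. This interpolates between $D^\circ$, as $z\to0$, and $D$. Write $g=g_\tau$, $d_i=\bar y_i-\bar y$ and $p_i=n_i/\sum_jn_j$. For $t\ge\tau$, the derivative of $\mathrm{SA}_q(D_t)$ with respect to $z$ is
$$I_t=f(d_g)+f'(d_g)(y_\tau-\bar y_g)-(y_\tau-\bar y)\sum_ip_if'(d_i),$$
which is bounded. For $t<\tau$ we have $I_t=0$.

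Take $\tau\le s<t$. Let $\gamma_i$ be the fraction of group $i$ at time $t$ that arrived after time $s$, and let $\gamma=\sum_ip_i(t)\gamma_i$ be the same fraction for the whole database. Between times $s$ and $t$, the mean $\bar y_i$ moves by at most $\gamma_i$ and $\bar y$ moves by at most $\gamma$. So $d_i$ moves by at most $\gamma_i+\gamma$. This also holds for a group that is empty at time $s$, if we set $d_i(s)=0$.

We also have $\|p(t)-p(s)\|_1\le2\gamma$. By concavity of the square root, $\sum_ip_if'(d_i)$ therefore moves by
$$O\Big(\gamma+\sum_ip_i(t)\sqrt{\gamma_i+\gamma}\Big)=O(\sqrt\gamma).$$
Hence $(I_t-I_s)^2=O(\gamma_g+\gamma)$.

Now sum over disjoint intervals $(s,t]$ with $s\ge\tau$. We have $\gamma_g\le\min\{1,\log(n_g(t)/n_g(s))\}$, and at most one interval in which group $g$ grows starts with $n_g<1$. Thus $\sum\gamma_g\le1+\log n$, and likewise $\sum\gamma\le1+\log n$. An interval containing $\tau$ adds $O(1)$. So $\sum(I_t-I_s)^2=O(\log n)$ over any disjoint family of intervals, uniformly in $z$.

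Integrating over $z$ and applying Jensen's inequality gives part 3 of Theorem 4 for the increments of $\mathrm{SA}_q$, with bound $O(\log n)$. The node sums of a tree fed with these increments then have $\ell_2$ sensitivity $O(\log n)$. Theorems 2 and 3 complete part 1.

For part 2, again subtract $1/2$ from all values. Let $K$ be the largest power of 2 with $2K\le k$ and $2K(K+1)\le n$, so that $K=\Theta(\min\{k,\sqrt n\})$. Let $H$ be a $K\times K$ Hadamard matrix, put $H_{0i}=0$, and choose $x\in\{\pm1\}^K$ uniformly.

We use $K$ pairs of groups. Whenever the first group of a pair receives a value, the second receives its negative. Start the first group of pair $i$ with the value $x_i/4$. In round $j=1,\dots,K$, give it the value $(H_{ji}-H_{j-1,i})/4$. After round $j$ the grand mean is 0, and the groups in pair $i$ have size $j+1$ and sums $\pm(x_i+H_{ji})/4$. Therefore
$$\mathrm{SA}_q=2^{-q}(j+1)^{1-q}\big(K+(Hx)_j\big).$$

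A run with maximum error $\mathcal E$ gives every coordinate of $Hx$ to within $\mathcal E'=2^q(K+1)^{q-1}\mathcal E$. Applying $H^{-1}$ gives an estimate $\hat x$ with $\|\hat x-x\|_2\le\mathcal E'$. Rounding $\hat x$ to signs makes at most $\min\{K,(\mathcal E')^2\}\le\sqrt K\,\mathcal E'$ mistakes.

Flipping $x_i$ changes two rows. If $\eta_i$ is the probability of a mistake in coordinate $i$, Theorem 1 gives $1-\eta_i\le e^2\eta_i+(1+e)\delta$, so $\eta_i\ge1/15$. It follows that $\mathbb E\,\mathcal E'\ge\sqrt K/15$, and hence $\mathbb E\,\mathcal E=\Omega(K^{3/2-q})$. ∎

## V. Conclusion and Future Work

The ANOVA sums of squares can be kept up to date privately with polylogarithmic error, for any number of groups and any order of arrival. We have found the optimal rate under approximate differential privacy, including its dependence on the number of groups. For continual release with many groups, the original squared statistic of [2] admits polylogarithmic error, while its absolute-value successor requires polynomial error.

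Our bounds for pure privacy do not match. With polynomially many groups, the optimal error lies between $\log^{5/2}n/\epsilon$ and $\log^3n/\epsilon$, up to constants. We have also not determined the exact polynomial rate for $q<3/2$.

Our results are asymptotic and concern worst-case databases. We have not optimized the constants or measured statistical power experimentally. For practical sample sizes, a single tree fed with the increments of SSE is the natural first algorithm to test.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] Z. Campbell, A. Bray, A. Ritz, and A. Groce, "Differentially private ANOVA testing," arXiv:1711.01335, 2017.

[3] M. Swanberg, I. Globus-Harris, I. Griffith, A. Ritz, A. Groce, and A. Bray, "Improved differentially private analysis of variance," arXiv:1903.00534, 2019.

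[4] S. Couch, Z. Kazan, K. Shi, A. Bray, and A. Groce, "Differentially private nonparametric hypothesis testing," arXiv:1903.09364, 2019.

[5] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[6] T.-H. H. Chan, E. Shi, and D. Song, "Private and continual release of statistics," *ACM Transactions on Information and System Security*, 2011.

[7] K. Bairaktari, M. E. Dahl, and K. G. Larsen, "The binary tree mechanism is optimal for differentially private continual counting," arXiv:2607.00876, 2026.

[8] C. Harrison and E. Leeman, "Tight lower bounds for differentially private continual counting," arXiv:2609.17650, 2026.

[9] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, "The price of differential privacy under continual observation," arXiv:2112.00828, 2021.

[10] H. Fichtenberger, M. Henzinger, and L. Ost, "Differentially private algorithms for graphs under continual observation," *ESA*, 2021.

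[11] P. Jain, I. Kalemaj, S. Raskhodnikova, S. Sivakumar, and A. Smith, "Counting distinct elements in the turnstile model with differential privacy under continual observation," *NeurIPS*, 2023.

[12] J. D. Andersson, P. Jain, and S. Sivakumar, "Improved accuracy for private continual cardinality estimation in fully dynamic streams via matrix factorization," arXiv:2601.02257, 2026.

[13] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum, "Pure differential privacy for rectangle queries via private partitions," *ASIACRYPT*, 2015.

[14] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, Now Publishers, 2014.

[15] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, 1962.

[16] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, 1971.

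[17] C. Dwork and S. Yekhanin, "New efficient attacks on statistical disclosure control mechanisms," *CRYPTO*, 2008.
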